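\documentclass[12pt,letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\usepackage[authoryear,round]{natbib}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}

\newcommand{\EE}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\cD}{\mathcal D}
\newcommand{\cS}{\mathcal S}
\newcommand{\cG}{\mathcal G}
\newcommand{\cK}{\mathcal K}
\newcommand{\Err}{\operatorname{Err}}
\newcommand{\diag}{\operatorname{diag}}

\title{\bfseries Hubs and weak communities in multilayer networks: Sharp limits for exact recovery with MARC covariates}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the limits of community detection with multilayer-assisted regularized covariates (MARC), a spectral procedure of Shen and Wang. Its exact recovery guarantee requires every extremely sparse community to have a core whose internal degree $\kappa_n$ lies between $(\log n)^{2/3}$ and $(\log n)^{1-\epsilon}$. We show that neither restriction can be dropped, and we determine how far each can be relaxed. Our setting is their multilayer degree-corrected blockmodel, with fixed numbers of layers and communities, sufficiently large logarithmic degrees in the well-connected communities, small membership mismatch, and one retained eigenvector per community. The lower restriction can be relaxed to $\kappa_n\gg\sqrt{\log n}$. For every constant $C$, however, we construct a model with $\kappa_n\ge C\sqrt{\log n}$ and no mismatch in which exact recovery fails with probability tending to one, although the target communities are the connected components of the target layer. The cause is a resonance between a weak community and hubs in an auxiliary layer. When the auxiliary signals are above this scale, we give upper and lower bounds on the misclustering rate that match up to constants in the exponent. They place the upper restriction at $(\log n)\exp\{-\Theta(\sqrt{\log\log n})\}$. Two small changes to the procedure remove both restrictions.
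\end{abstract}

\section{Introduction}

A multilayer network records several relations among the same $n$ nodes. Both the communities and the degrees can change from one layer to the next, so a community that is barely connected in the layer of interest may be well connected elsewhere. \citet{SW} use this to recover layer-specific memberships. They replace each auxiliary layer by its leading eigenvectors, weighted by eigenvalues and scaled by regularized degrees. The resulting matrix $X$ of \emph{multilayer-assisted regularized covariates} (MARC) is combined with the target adjacency matrix $A$ through $Y=(A+\beta)X$, where $\beta$ holds degree-dependent weights. Spectral clustering of $Y$ gives the labels.

Their misclustering bound is $C\{\bar q_l+(\log n)^{-2}\}$, where $\bar q_l$ is the average membership mismatch. Their exact recovery theorem needs more structure. Each extremely sparse community must have a core, containing a proportion $\gamma_n$ of its nodes, whose internal degree $\kappa_n$ satisfies
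\begin{equation}\label{eq:old}
(\log n)^{2/3}\ll\kappa_n\ll\gamma_n(\log n)^{1-\epsilon}.
\end{equation}
One might suspect that \eqref{eq:old} is needed only by the proof. A weak eigenvector is multiplied by a small eigenvalue, which should make it harmless. A denser target community should only be easier to recover.

Both expectations are wrong. Under the remaining conditions of that theorem, with a large enough degree constant and small enough mismatch, we show that \eqref{eq:old} can be widened to
\begin{equation}\label{eq:new}
\sqrt{\log n}\ll\kappa_n\le\gamma_n(\log n)\exp\bigl(-a\sqrt{\log\log n}\bigr),\qquad a>0\text{ fixed},
\end{equation}
and no further. The left side cannot be replaced by $\kappa_n\ge C\sqrt{\log n}$ for any constant $C$, and $a$ cannot tend to zero.

Our main construction concerns the left side. At logarithmic degree, a node with a large constant multiple of the typical degree carries a localized eigenvector with eigenvalue of order $\sqrt{\log n}$. We place many such eigenvalues just below the eigenvalue of a weak community. MARC then discards every localized eigenvector and retains only informative ones. The weak eigenvector nevertheless acquires spikes at the hubs, and the spikes are tall enough to survive the eigenvalue weighting.

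Our results lie between two lines of earlier work. The first gives guarantees for spectral clustering. For Gaussian and sub-Gaussian mixtures, weak directions can be tolerated without an eigengap \citep{LZZ,ZZ}. For graphs of logarithmic degree, the entrywise bounds of \citet{AFWZ} and \citet{Lei} need a gap of order at least $\log n/\log\log n$, and the blockmodel guarantee of \citet{LWW} needs a signal of order $\sqrt{d_{\max}\log n}$, where $d_{\max}$ is the largest expected degree. These conditions exclude the weak directions studied here. The balancing step of MARC comes from \citet{HW}.

The second line describes the spectral edge of sparse graphs. That large degrees produce extreme eigenvalues is well known \citep{KS,ADK21}. The closest work is \citet{ADK23}, who prove localization at the edge of Erd\H{o}s--R\'enyi graphs and follow a delocalized ``stray'' eigenvalue as it enters the localized spectrum. They note that its eigenvector stays close to the flat vector in Euclidean norm. Our example turns on individual entries of such an eigenvector, and on their signs. Unlike minimax bounds for multilayer clustering \citep{CLM}, our lower bounds concern one procedure on instances that are statistically easy.

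We make three contributions, all for fixed numbers of layers and communities and a sufficiently large degree constant.
\begin{itemize}
\item First, we prove that MARC with one eigenvector per community can lose exact recovery at signal strength $\sqrt{\log n}$, with no mismatch and a target layer that is trivial to cluster alone (Theorem~\ref{thm:res}). A large multiple of the square root of the degree scale suffices for the auxiliary signals, without any core structure (Theorem~\ref{thm:upper}).
\item Second, under that signal condition and small mismatch, we replace the $(\log n)^{-2}$ remainder by one that is sharp up to constants in the exponent (Theorems~\ref{thm:upper} and~\ref{thm:weights}). The remainder can be $n^{-o(1)}$, so no polynomial bound holds over the model class.
\item Third, we show that thresholding the eigenvalues and the weights gives exact recovery under small mismatch with neither restriction (Theorem~\ref{thm:fix}).
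\end{itemize}

\section{Multilayer model and the MARC procedure}

\subsection{Heterogeneous multilayer networks}

There are $L\ge2$ layers and $K$ communities per layer, with $K$ and $L$ fixed. Layer $s$ has deterministic memberships $\pi^{(s)}\in[K]^n$, with membership matrix $\Pi^{(s)}$. Its adjacency matrix $A^{(s)}$ is symmetric with zero diagonal. The entries above the diagonal are independent Bernoulli variables whose means are the entries of
\[
A^{(s)*}=\Theta^{(s)}\Pi^{(s)}B^{(s)}\Pi^{(s)\top}\Theta^{(s)},\qquad \Theta^{(s)}=\diag(\theta^{(s)}_1,\dots,\theta^{(s)}_n).
\]
Write $d_i^{(s)}$ for the observed degree of node $i$ and $\bar d^{(s)}$ for the average degree. The layers are independent in our examples. Our upper bounds do not need this.

Fix a target layer $l$, and relabel the communities of each other layer to maximize agreement with $\pi^{(l)}$. The node-specific and average mismatch are
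\[
\zeta(i)=\frac1{L-1}\sum_{s\ne l}I\{\pi^{(s)}(i)\ne\pi^{(l)}(i)\},\qquad \bar q_l=\frac1n\sum_i\zeta(i).
\]

\subsection{Community detection using MARC}

Let $\tau=c_\tau\log n$ for a fixed $c_\tau>0$. The procedure of \citet{SW}, with spectral dimension $\widehat K=K$, has three steps.
\begin{enumerate}
\item For $s\ne l$, take the $K$ eigenpairs $(U^{(s)},\Sigma^{(s)})$ of $A^{(s)}$ of largest magnitude. Stack the blocks $(D^{(s)}+\tau I)^{-1}U^{(s)}\Sigma^{(s)}$ side by side to form $X$, where $D^{(s)}$ is the diagonal matrix of degrees.
\item Form $Y=(A^{(l)}+\beta)X$, where $\beta$ is diagonal with
\[
\beta_i=\frac{\bar d^{(l)}/2}{d_i^{(l)}\log\log n/\log n+1}.
\]
\item Let $\Xi$ contain the $K$ leading left singular vectors of $Y$. Normalize its nonzero rows and apply $K$-means.
\end{enumerate}
Here $K$-means refers to a global minimizer. We write $\Err$ for the proportion of misclustered nodes, minimized over permutations of the labels.

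\section{Theoretical Analysis}

\subsection{Assumptions and degree scales}

Put $d=b\log n$ for a constant $b\ge1$. The following is the model of \citet{SW}, with its constants made explicit. Their constant $c_\theta$ is our $\sqrt b$.

\begin{assumption}\label{ass}
There are constants $\rho>0$ and $r\ge1$ such that the following hold.
\begin{enumerate}[(i)]
\item In every layer, each community has at least $\rho n$ nodes, and the entries of $B^{(s)}$ lie in $[0,1]$.
\item The communities of layer $s$ split into \emph{relatively sparse} ones, with index set $\cK_D^{(s)}$ and node set $\cD^{(s)}$, and \emph{extremely sparse} ones, with node set $\cS^{(s)}$. We have $\sqrt{d/n}\le\theta_i^{(s)}\le r\sqrt{d/n}$ on $\cD^{(s)}$, and $\theta_i^{(s)}=o(\sqrt{d/n}/\log\log n)$ uniformly on $\cS^{(s)}$. The submatrix $B_D^{(s)}$ of $B^{(s)}$ indexed by $\cK_D^{(s)}$ has no singular value below $\rho$.
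\item $\cK_D^{(l)}$ is nonempty, and each $k\in[K]$ belongs to $\cK_D^{(s)}$ for at least $\rho(L-1)$ layers $s\ne l$.
\end{enumerate}
\end{assumption}

Two quantities govern the procedure. One is the $K$th singular value $\sigma_K(A^{(s)*})$ of each auxiliary layer. The other measures how far the extremely sparse target nodes are from logarithmic degree:
\[
a_n=\frac{\log(\log n/d_S)}{\sqrt{\log\log n}},\qquad d_S=\max\Bigl\{1,\ \max_{i\in\cS^{(l)}}\EE d_i^{(l)}\Bigr\}.
\]
Assumption~\ref{ass} gives $d_S=o(\log n/\log\log n)$. Hence $n^{a_n}\to\infty$, although $a_n$ may tend to zero.

\subsection{Recovery guarantees without a core structure}

\begin{theorem}[Upper bound]\label{thm:upper}
There are an absolute constant $C_*$ and positive constants $\epsilon,c_1,b_0$, depending only on $K,\rho,r,c_\tau$, with the following property. Suppose that Assumption~\ref{ass} holds, $b\ge b_0$, $\bar q_l\le\epsilon$, and
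\begin{equation}\label{eq:signal}
\sigma_K(A^{(s)*})\ge C_*r\sqrt d\qquad\text{for all }s\ne l.
\end{equation}
Then, with probability $1-o(1)$,
\[
\Err\le\frac1n\bigl|\{i\in\cS^{(l)}:\zeta(i)>\epsilon\}\bigr|+n^{-c_1\sqrt b\,a_n}\le\frac{\bar q_l}\epsilon+n^{-c_1\sqrt b\,a_n}.
\]
\end{theorem}

Theorem~\ref{thm:upper} allows any degree profile within the extremely sparse communities, and $B^{(s)}$ need not be positive definite. For the core structure of \citet{SW}, it gives the window \eqref{eq:new}.

\begin{corollary}[Strong consistency]\label{cor}
Suppose that Assumption~\ref{ass} holds and $\lambda_{\min}(B^{(s)})\ge\rho$ for all $s$. Suppose that in each extremely sparse community a proportion of order $\gamma_n$ of the nodes have $\theta_i^{(s)}\asymp\sqrt{\kappa_n/(n\gamma_n)}$, and the rest have $\theta_i^{(s)}\asymp(n\log n)^{-1/2}$. If \eqref{eq:new} holds, $b>\max\{b_0,9/(c_1a)^2\}$, $\bar q_l\le\epsilon$, and $\zeta(i)\le\epsilon$ on $\cS^{(l)}$, then $\Err=0$ with probability $1-o(1)$.
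\end{corollary}

\subsection{Failure of strong consistency through resonance}

We next show that \eqref{eq:signal} has the right order.

\begin{theorem}[Resonance]\label{thm:res}
There is an absolute constant $r$ such that, for every $c_\tau>0$ and every sufficiently large $b$, some sequence of models with $K=L=3$ satisfies Assumption~\ref{ass} with $\rho=1/4$ and has the following properties.
\begin{enumerate}[(i)]
\item All layers have the same memberships, and $\lambda_{\min}(B^{(s)})\ge1/2$ for all $s$.
\item There is one extremely sparse community, which lies in an auxiliary layer. Its degree parameters all equal $\sqrt{\kappa_n/n}$, where $\sqrt d\le\kappa_n=O(\sqrt d)$. Moreover, $\sigma_3(A^{(s)*})\ge\sqrt d$ for all $s$.
\item With probability $1-o(1)$, the communities are the connected components of the target layer, and yet MARC misclusters at least
\[
\exp\bigl\{(\log n)^{1/4}/(\log\log n)^3\bigr\}
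\]
nodes.
\end{enumerate}
\end{theorem}

These models have the core structure of Corollary~\ref{cor} with $\gamma_n=1$, and $\kappa_n\ge\sqrt{b\log n}$ with $b$ as large as we please. So no condition of the form $\kappa_n\ge C\sqrt{\log n}$ can replace the left side of \eqref{eq:new}. Equal degree parameters within the sparse community are also not enough to make its eigenvector harmless.

The idea of the proof is as follows. Let $\psi$ be the weak eigenvector before the hubs are added. Once they are added, its entry at a hub is roughly the sum of $\psi$ over the hub's neighbors, divided by the distance $g$ between the weak eigenvalue and the hub's own eigenvalue. Eigenvalue weighting shrinks this entry by a factor of order $1/d$ in $\Xi$. We therefore need the entry to exceed $d/\sqrt n$.

A typical hub is too weakly coupled to $\psi$ for this. The hubs with the largest eigenvalues are not typical, however. They have extra neighbors, and the excess favors the well-connected community, whose nodes raise the eigenvalue more. This imbalance makes the sum negative and of order $d^{3/4}/\sqrt n$. We can take $g$ slightly below $d^{-1/4}$, which is enough. The other auxiliary layer then turns the negative spike toward a wrong cluster.

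The example is tuned. It shows that a theorem based on the size of $\kappa_n$ cannot go lower, and it does not assert that every model with smaller $\kappa_n$ fails. Our lower bounds do not address $\widehat K>K$.

\subsection{Misclustering rate for extremely sparse target communities}

The remainder in Theorem~\ref{thm:upper} is also attained, apart from the constant in its exponent.

\begin{theorem}[Lower bound on the rate]\label{thm:weights}
There are constants $C_1,b_1$, depending only on $c_\tau$, with the following property. Let $b\ge b_1$, and let $1\le d_S=o(\log n/\log\log n)$ be any sequence with $C_1\sqrt b\,a_n\le1/2$. Then some sequence of models with $K=L=2$, positive definite block matrices, no mismatch, and this value of $d_S$ satisfies the hypotheses of Theorem~\ref{thm:upper} and has
\[
\Err\ge n^{-C_1\sqrt b\,a_n}\qquad\text{with probability }1-o(1).
\]
\end{theorem}

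Under \eqref{eq:signal} and without mismatch, the boundary for exact recovery over the model class is therefore at $a_n\asymp b^{-1/2}$. The example has $\gamma_n=1$ and $\kappa_n\asymp d_S^2/\log n$, so the constant $a$ in \eqref{eq:new} cannot tend to zero. For $d_S=\log n/(\log\log n)^2$, MARC misclusters $n^{1-o(1)}$ nodes.

The errors come from the weights. The two terms in row $i$ of $Y$ balance at degree $\log n/\sqrt{\log\log n}$. An extremely sparse node whose observed degree exceeds this level is represented by its neighbors, and most of them belong to another community.

\section{Removing the two restrictions}

Both failures can be avoided. In Step~1, retain exactly the eigenpairs with $|\lambda|\ge(\log n)^{3/4}$. In Step~2, use $\beta_i=\bar d^{(l)}I\{d_i^{(l)}\le\log n\}$.

\begin{theorem}[Modified procedure]\label{thm:fix}
Suppose that Assumption~\ref{ass} holds, $b\ge b_0$ and $\bar q_l\le\epsilon$. With probability $1-o(1)$, the modified procedure labels every node correctly, up to one permutation, except possibly the nodes $i\in\cS^{(l)}$ with $\zeta(i)>\epsilon$.
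\end{theorem}

In particular, the modified procedure recovers the communities exactly in both of our examples when $b$ is large.

\appendix
\section*{Supplemental Materials}

We write w.h.p.\ for ``with probability $1-o(1)$'' and take $n$ large throughout. The symbol $\|\cdot\|$ is the Euclidean or operator norm. Outside Section~\ref{app:res}, the constants $c,C$ and those in $O(\cdot)$ and $\asymp$ do not depend on $b$ or $L$. Terms $o(\cdot)$ and $O_\PP(\cdot)$ may depend on both. We use the Bernstein, Berry--Esseen and Efron--Stein inequalities in their standard forms.

\section{Preliminary lemmas}

The first lemma is a tool for handling eigenvalues of order $\sqrt{\log n}$. It combines the Neumann series of \citet{EBW} with a leave-one-out argument as in \citet{AFWZ}.

\begin{lemma}\label{lem:pow}
Let $A$ be the adjacency matrix of a graph on $n$ nodes with independent edges. Let $A^*$ have entries in $[0,\Delta/n]$ and equal $\EE A$ off the diagonal, where $\log n\le\Delta=O(\log n)$. Put $E=A-A^*$. There are absolute constants $C_0\ge1$ and $C$ such that, with $z_0=C_0\sqrt\Delta$, the event $\cG=\{\|E\|\le z_0/4\}$ has probability at least $1-n^{-3}$. Moreover, for every deterministic vector $v$,
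\[
\Upsilon(v):=\sum_{j\ge0}(2z_0)^{-j}\|E^jv\|_\infty\quad\text{satisfies}\quad\EE[\Upsilon(v)1_\cG]\le Cz_0\|v\|_\infty.
\]
\end{lemma}

\begin{proof}
Theorem 5.2 of \citet{LR} gives $\|A-\EE A\|\le C\sqrt\Delta$ with probability at least $1-n^{-3}$ when $\Delta\ge\log n$. This proves the first claim.

Let $\|v\|_\infty=1$, fix a complex $z$ with $|z|=z_0$, and put $y=(I-E/z)^{-1}v$. Define $E^{(i)}$ and $y^{(i)}$ in the same way after deleting node $i$. Let $\xi_i$ be column $i$ of $E$ without its diagonal entry, and let $s_i=\xi_i^\top y^{(i)}$. The identities
\[
y_{-i}=y^{(i)}+(I-E^{(i)}/z)^{-1}\xi_iy_i/z,\qquad y_i=v_i+(E_{ii}y_i+\xi_i^\top y_{-i})/z
\]
show that, on $\cG$,
\begin{equation}\label{eq:loo}
\|y_{-i}-y^{(i)}\|\le|y_i|/3,\qquad|y_i|\le\tfrac32(1+|s_i|/z_0),\qquad\|y\|^2,\|y^{(i)}\|^2\le2n.
\end{equation}
Put $Q_t(x)=n^{-1}\sum_j|x_j|^2e^{t|x_j|}$. For fixed $x$, let $S$ be the real or imaginary part of $\pm\xi_i^\top x$. Since $e^u-1-u\le u^2e^{|u|}/2$,
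\begin{equation}\label{eq:mgf}
\EE e^{tS}\le\exp\{\Delta t^2Q_t(x)/2\},\qquad t>0.
\end{equation}

Let $M=\omega z_0$ with $\omega\ge1$, and let $\cG_M=\cG\cap\{\|y\|_\infty\le M\}$. On $\cG_M$ we have $\|y^{(i)}\|_\infty\le2M$, so $Q_{1/M}(y^{(i)})\le2e^2$. The last condition depends only on $E^{(i)}$, which is independent of $\xi_i$. Hence \eqref{eq:mgf} gives $\EE[\{\cosh(S/M)-1\}1_{\cG_M}]\le C\Delta/M^2$ for the real and imaginary parts $S$ of $s_i$. Using $u^2e^{|u|/2}\le C(\cosh u-1)$, we get
\[
\EE\bigl[|s_i|^2e^{|s_i|/(4M)}1_{\cG_M}\bigr]\le C\Delta.
\]
With $t=1/(12\omega)$, \eqref{eq:loo} now gives $\EE[Q_{2t}(y)1_{\cG_M}]\le C$. So $Q_{2t}(y)\le\omega^2$ on $\cG_M$, outside an event of probability $C/\omega^2$. In that case \eqref{eq:loo} and $z_0=O(\sqrt{\log n})$ give, for every $i$,
\[
Q_t(y^{(i)})\le4Q_{2t}(y)+M^2e^{tM}/n\le5\omega^2.
\]
If $|y_i|>M/2$, then $|s_i|>z_0M/4$. By \eqref{eq:mgf}, the probability that this occurs while $Q_t(y^{(i)})\le5\omega^2$ is at most $4\exp(-z_0^2/96+\Delta)\le n^{-3}$ for large $C_0$. Therefore
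\[
\PP(\cG,\ M/2<\|y\|_\infty\le M)\le C(z_0/M)^2+n^{-2}.
\]
Summing over dyadic $M\le4\sqrt n$ gives $\EE[\|y\|_\infty1_\cG]\le Cz_0$. On $\cG$, the vector $E^jv$ is the average of $z^jy(z)$ over the circle $|z|=z_0$. Thus $\EE[\|E^jv\|_\infty1_\cG]\le Cz_0^{j+1}$, and we sum over $j$.
\end{proof}

In a blockmodel, let $v_k$ be column $k$ of $\Theta\Pi$. For a unit eigenvector $u$ of $A$ with eigenvalue $\lambda$, put $\chi=B\Pi^\top\Theta u$, so that $(\lambda-E)u=A^*u=\sum_k\chi_kv_k$. If $|\lambda|\ge2z_0$, then on $\cG$,
\begin{equation}\label{eq:neu}
\Bigl\|\lambda u-\sum_{j<j_0}\lambda^{-j}E^jA^*u\Bigr\|_\infty\le\Bigl(\frac{2z_0}{|\lambda|}\Bigr)^{j_0}\sum_k|\chi_k|\Upsilon(v_k),\qquad j_0\ge0.
\end{equation}

\begin{lemma}\label{lem:block}
Consider one layer satisfying Assumption~\ref{ass}(i)--(ii), with $b$ large. Let $K_D=|\cK_D|$ and $z_0=C_0r\sqrt d$. The following hold w.h.p.
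\begin{enumerate}[(i)]
\item The $K_D$ leading eigenvalues have magnitude $\asymp d$. Let $S=(D+\tau I)^{-1}U\Sigma$ be formed from them. There is a $K\times K_D$ matrix $W$, with singular values $\asymp1$ and zero rows outside $\cK_D$, such that $\max_i\|\sqrt n\,S_i-W_{\pi(i)}\|\le Cb^{-1/2}$.
\item At most $K$ eigenvalues have $|\lambda|\ge2z_0$. Those not covered by (i) satisfy $|\lambda|=o(d)$ and $\lambda^2\|u\|_\infty=o_\PP(d^2/\sqrt n)$.
\end{enumerate}
\end{lemma}

\begin{proof}
The matrix $A^*$ is within $o(d)$ of its $\cD\times\cD$ block, which has $K_D$ nonzero singular values, all $\asymp d$. The claims about eigenvalues follow from Weyl's inequality and Lemma~\ref{lem:pow} with $\Delta=r^2d$. We always have $\|\chi\|\le C\sqrt d$ and $\|v_k\|_\infty\le r\sqrt{d/n}$.

(i) Bernstein's inequality gives $\|Ev_k\|_\infty\le Cb^{-1/2}d\|v_k\|_\infty$. By \eqref{eq:neu} with $j_0=2$,
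\[
\|\lambda u-A^*u\|_\infty\le Cb^{-1/2}d/\sqrt n,\qquad\|u\|_\infty\le C/\sqrt n.
\]
For $k\in\cK_D$, put $\omega_k=(B\Pi^\top\theta)_k\asymp\sqrt{nd}$. Uniformly over nodes $i$ in community $k$, we have $(A^*u)_i=\theta_i\chi_k$ and $d_i+\tau=\{1+O(b^{-1/2})\}\theta_i\omega_k$. This proves the bound on $\cD$, with the entry of $W$ in row $k$ and column $u$ equal to $\sqrt n\,\chi_k/\omega_k$. On $\cS$, the expected degrees are $o(\log n)$, so $\max_{\cS}d_i=o(\log n)$ w.h.p. Then $|\lambda u_i|\le d_i\|u\|_\infty=o(\tau/\sqrt n)$.

Finally, $A^*U=U\Sigma-EU$ has singular values $\asymp d$, and its restriction to the rows in $\cS$ has norm $o(d)$. The vectors $v_k$, $k\in\cK_D$, are orthogonal with norms $\asymp\sqrt d$. Hence $W$ has singular values $\asymp1$.

(ii) Since $\|A^*u\|\le|\lambda|+\|E\|=o(d)$, we have $\chi_k=o(\sqrt d)$ for $k\in\cK_D$. Also $v_k^\top u=o(\sqrt d)$ for $k\notin\cK_D$. Inverting $B_D$ shows that $v_k^\top u=o(\sqrt d)$ for all $k$, so $\|\chi\|=o(\sqrt d)$. Now \eqref{eq:neu} with $j_0=1$ gives
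\[
\lambda^2\|u\|_\infty\le o(\sqrt d)\sqrt{d/n}\,\{|\lambda|+O_\PP(d)\}=o_\PP(d^2/\sqrt n).\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:km}
Let $o_1,\dots,o_K$ be orthonormal, and let every community have at least $\rho n$ nodes. If $\sum_i\|x_i-o_{\pi(i)}\|^2\le n\eta^2$ with $2\eta/\sqrt\rho\le1/10$, then the $K$-means centers of the $x_i$ can be labeled so that center $k$ is within $2\eta/\sqrt\rho$ of $o_k$. In particular, any point within $1/2$ of $o_k$ is assigned to cluster $k$.
\end{lemma}

\begin{proof}
The optimal cost is at most $n\eta^2$. If $c(i)$ is the center assigned to $i$, then $\sum_i\|c(i)-o_{\pi(i)}\|^2\le4n\eta^2$. So each $o_k$ has a center within $2\eta/\sqrt\rho$. These $K$ centers are distinct, and each point is assigned to a nearest center.
\end{proof}

\section{Proofs of the upper bounds}\label{app:upper}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
We drop the superscript $l$ and put $\eta=b^{-1/2}+\sqrt{\bar q_l}$. All statements hold w.h.p., uniformly in $i$. With $C_*=3C_0$, condition \eqref{eq:signal} puts every retained eigenvalue above $2z_0$ in magnitude.

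\emph{Covariates.} Divide $X$ by $\sqrt{L-1}$, which does not change $\Xi$. Write $X=[X',X'']$, where $X'$ has the columns covered by Lemma~\ref{lem:block}(i). Let $W$ be the matrices $W^{(s)}$ stacked side by side and divided by $\sqrt{L-1}$. Assumption~\ref{ass}(iii) gives $\|x^\top W\|\asymp\|x\|$ for $x\in\mathbb R^K$, and
\begin{equation}\label{eq:X}
\sqrt n\,X_i'=W_{\pi(i)}+O\bigl(b^{-1/2}+\sqrt{\zeta(i)}\bigr).
\end{equation}

\emph{Rows of $Y$.} Write $Y=[Z,F]=(A+\beta)[X',X'']$, as in \citet{SW}, and put $\ell_i=d_i+\beta_i$. We have $\bar d\asymp d$ and $\|A+\beta\|\le\max_i\ell_i\le Cd$. Define a stochastic $K\times K$ matrix $P$ as follows. For $k\in\cK_D$, let $P_{kk'}$ be proportional to $B_{kk'}\|v_{k'}\|_1I\{k'\in\cK_D\}$. For other $k$, let $P_{kk}=1$. The singular values of $P$ are $\asymp1$.

For $i\in\cD$, we have $d_i\asymp d$ and $\beta_i=o(d)$. By Bernstein's inequality, the proportions of its neighbors in the $K$ communities are $P_{\pi(i)}+O(b^{-1/2})$, and $\sum_jA_{ij}\sqrt{\zeta(j)}\le C\eta d$. For $i\in\cS$, the neighbors have total weight $d_i$ out of $\ell_i$. Hence
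\begin{equation}\label{eq:Z}
\frac{\sqrt n\,Z_i}{\ell_i}=(PW)_{\pi(i)}+O(\eta_i),\qquad
\eta_i=\begin{cases}\eta,&i\in\cD,\\ \eta+\sqrt{\zeta(i)}+d_i/\ell_i,&i\in\cS.\end{cases}
\end{equation}
By Markov's inequality, all but $o_\PP(n)$ nodes of $\cS$ have $d_i\le\log n/\log\log n$, and hence $\beta_i\ge\bar d/4$. It follows that
\[
\frac1n\sum_i\eta_i^2\le C\eta^2,\qquad\Omega_k:=\sum_{\pi(i)=k}\frac{\ell_i^2}{nd^2}\asymp1.
\]

By Lemma~\ref{lem:block}(ii), each column $x$ of $X''$ has $\|x\|\le|\lambda|/\tau=o(1)$ and $\|x\|_\infty\|x\|\le\lambda^2\|u\|_\infty/\tau^2=o_\PP(n^{-1/2})$. There are at most $KL$ such columns. Therefore $\|F\|=o(d)$ and $\|F_iF^\top\|=o_\PP(\ell_id/\sqrt n)$.

\emph{Rows of $\Xi$.} These bounds place $Y$ within $C\eta d$ of a rank-$K$ matrix with singular values $\asymp d$. For small $\eta$, the matrix $\Lambda$ of the $K$ leading singular values of $Y$ thus has diagonal entries $\asymp d$. Let $V_Z$ be the block of the leading right singular vectors that corresponds to $Z$. Then $\Xi=ZV_Z\Lambda^{-1}+FF^\top\Xi\Lambda^{-2}$, so
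\begin{equation}\label{eq:Xi}
\Xi_i=\frac{\ell_i}{d\sqrt n}\{Q_{\pi(i)}+O(\eta_i)\},\qquad Q=d\,PWV_Z\Lambda^{-1}.
\end{equation}
With $\Omega=\diag(\Omega_k)$, we get $I=\Xi^\top\Xi=Q^\top\Omega Q+O(\eta)$. So $\Omega^{1/2}Q$ is within $C\eta$ of an orthogonal matrix, with rows $o_k$. The normalized row $i$ of $\Xi$ is then within $C\eta_i$ of $o_{\pi(i)}$. By Lemma~\ref{lem:km}, node $i$ is labeled correctly whenever $\eta_i$ is below a small constant.

\emph{Counting errors.} Put $d_\circ=\sqrt b\log n/\sqrt{\log\log n}$. If $d_i\le\epsilon d_\circ$, then $d_i/\beta_i\le C\epsilon^2+o(1)$. For small $\epsilon$ and large $b_0$, errors can thus occur only at nodes $i\in\cS$ with $\zeta(i)>\epsilon$ or $d_i>\epsilon d_\circ$. Since $d_S\le\log n/\log\log n$, for $i\in\cS$,
\[
\PP(d_i>\epsilon d_\circ)\le\Bigl(\frac{e\,d_S}{\epsilon d_\circ}\Bigr)^{\epsilon d_\circ}\le n^{-\epsilon\sqrt b\,a_n/3}.
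\]
Markov's inequality and $n^{a_n}\to\infty$ complete the proof, with $c_1=\epsilon/4$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor}]
We have $\sigma_K(A^{(s)*})\ge\rho\min_k\|v_k\|^2\gg\sqrt d$, which gives \eqref{eq:signal}. Also $d_S\le C'\sqrt{\kappa_n\log n/\gamma_n}$ for some constant $C'$, so $a_n\ge a/3$. The bound in Theorem~\ref{thm:upper} is then below $1/n$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:fix}]
The new cutoff lies between $2z_0$ and the eigenvalues in Lemma~\ref{lem:block}(i), so that lemma covers all retained columns. For large $b$, w.h.p.\ $\beta_i=0$ on $\cD$, while $\beta_i=\bar d$ and $d_i/\ell_i=o(1)$ uniformly on $\cS$. The derivation of \eqref{eq:Xi} applies unchanged, now with $\eta_i\le2\eta+\sqrt{\zeta(i)}$ on $\cS$. Lemma~\ref{lem:km} gives the result.
\end{proof}

\section{Proof of Theorem~\ref{thm:res}}\label{app:res}

In this section, constants may depend on $b$ and $c_\tau$ unless they are called absolute.

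\subsection{The construction}

Let $m=\lfloor n/3\rfloor$. Split the nodes into sets $J_1,J_2$ of size $m$, a set $H$ of $h\le n^{1/100}$ hubs, and the remainder $J_3$. In every layer the communities are $J_1\cup H$, $J_2$ and $J_3$. The target is layer 1, and
\[
B^{(1)}=I_3,\qquad
B^{(2)}=\begin{pmatrix}1&0&0\\0&1&1/2\\0&1/2&1\end{pmatrix},\qquad
B^{(3)}=\begin{pmatrix}1&1/2&0\\1/2&1&0\\0&0&1\end{pmatrix}.
\]
All degree parameters equal $\sqrt{d/m}$, except that in layer 3
\[
\theta_i^{(3)}=\sqrt{\kappa/m}\ \text{ on }J_2,\qquad\theta_i^{(3)}=\alpha\sqrt{d/m}\ \text{ on }H,\qquad\kappa=k_0\sqrt d.
\]
Here $k_0$ is a large absolute constant. We choose $h$ and $\alpha$ below, with $\alpha$ between 1 and an absolute constant. Assumption~\ref{ass} and properties (i)--(ii) then hold, since $\sigma_3(A^{(3)*})\ge\kappa/2$. Each target community is connected w.h.p.\ because $b>1$.

\subsection{The layer without its hubs}

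Let $A_0$ be the restriction of $A^{(3)}$ to $J_1\cup J_2$. Its law does not involve $h$ or $\alpha$. Apply Lemma~\ref{lem:pow} to $E=A_0-A_0^*$ with $\Delta=2d$, and take $k_0$ so large that $\kappa\ge8z_0$. In the basis $\phi_k=1_{J_k}/\sqrt m$, $k=1,2$, the matrix $A_0^*$ is
\[
\begin{pmatrix}d&\sqrt{d\kappa}/2\\ \sqrt{d\kappa}/2&\kappa\end{pmatrix},
\]
with eigenvalues $\{1+o(1)\}d$ and $\{3/4+o(1)\}\kappa$. On $\cG$, therefore, $A_0$ has largest eigenvalue $\{1+o(1)\}d$ and second eigenvalue $\mu\in[2\kappa/3,\kappa]$. All others lie in $[-z_0/4,z_0/4]$.

Let $\psi$ be the unit eigenvector for $\mu$. The leading eigenvector is $\phi_1+o(1)$, so $\phi_1^\top\psi=o(1)$. The part of $\psi$ orthogonal to $\phi_1,\phi_2$ has norm at most $\|E\|/\mu\le1/20$. We may thus choose the sign so that $\phi_2^\top\psi\ge0.9$.

Let $G(z)$ be the inverse of $z-A_0$ on $\psi^\perp$, extended by zero on $\psi$. Then $\|G(z)\|\le C/\sqrt d$ for $z_0\le|z|\le2\kappa$. Put
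\[
\bar\mu=\EE\mu,\qquad t_j=\bigl((\bar\mu-E)^{-1}\bigr)_{jj}.
\]

\begin{lemma}\label{lem:A0}
The following hold w.h.p.
\begin{enumerate}[(i)]
\item $|\mu-\bar\mu|\le n^{-1/30}$. Consequently $\bar\mu\ge5z_0$ and $1/2\le\bar\mu t_j\le2$ for all $j$.
\item There are $\bar t_1,\bar t_2\asymp1/\bar\mu$ with $\bar\mu(\bar t_1-\bar t_2)\ge c$ and $m^{-1}\sum_{j\in J_k}\bar\mu^2(t_j-\bar t_k)^2\le d^{-2/3}$ for $k=1,2$.
\item For a fixed Lipschitz function $f$, each average $m^{-1}\sum_{j\in J_k}f(\bar\mu t_j)$ is within $d^{-2}$ of a deterministic number.
\item For both signs, $|\pm G(\pm\bar\mu)_{jj}-t_j|\le d^{-2}+\varepsilon_j$, where $\varepsilon_j\ge0$ and $\sum_j\varepsilon_j\le\sqrt n$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) We combine delocalization with the Efron--Stein inequality, as in \citet{LMZ}. By \eqref{eq:neu} with $j_0=0$, the two leading eigenvectors have sup-norm at most $n^{-2/5}$, outside an event of probability $Cdn^{-1/10}$. Let $\mathsf P$ project onto the first one or two of them. By the variational principle, resampling the entry $(i,j)$ decreases the corresponding sum of eigenvalues by at most $2|\mathsf P_{ij}|$, and only if that entry changes. The sum of the squared decreases is always at most 4. Its expectation on the delocalization event is at most $Cn^{-8/5}\cdot nd$. Hence both $\lambda_1(A_0)$ and $\lambda_1(A_0)+\mu$ have variance at most $Cdn^{-1/10}$. Chebyshev's inequality gives (i).

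(ii) In the notation of Lemma~\ref{lem:pow}, let $R^{(j)}=(\bar\mu-E^{(j)})^{-1}$. The Schur complement formula gives
\[
1/t_j=\bar\mu-E_{jj}-\xi_j^\top R^{(j)}\xi_j.
\]
Given $E^{(j)}$ with norm at most $z_0/4$, the quadratic form has variance $O(1)$ and mean $\sum_{i\ne j}\operatorname{Var}(E_{ji})R^{(j)}_{ii}$. Deleting a node changes the resolvent by a matrix of rank one, so $\sum_{i\ne j}|R^{(j)}_{ii}-t_i|\le C$ on $\cG$. For $j\in J_k$, the mean is therefore $\Sigma_k+O(d^2/n)$, where $\Sigma_k=\sum_i(A_0^*)_{ji}t_i$ depends only on $k$. We have $c\le\Sigma_1/\bar\mu\le1/2$ and $\Sigma_2/\bar\mu=o(1)$. Set $\bar t_k=1/(\bar\mu-\Sigma_k)$. Then $\EE[\bar\mu^2(t_j-\bar t_k)^21_\cG]\le C/d$, and Markov's inequality gives (ii).

(iii) Replace $t_j$ by the real part of $((\bar\mu+\mathrm id^{-3}-E)^{-1})_{jj}$. On $\cG$, this changes $\bar\mu t_j$ by $O(d^{-3})$. Resampling all edges from one node to earlier nodes changes the new resolvent by a matrix of rank at most 2 and norm at most $2d^3$. By Efron--Stein, the modified average has variance $O(d^7/n)$.

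(iv) We have $G(z)=(z-A_0+\mu\psi\psi^\top)^{-1}-\psi\psi^\top/z$. So $G(\pm\bar\mu)-(\pm\bar\mu-E)^{-1}$ has rank at most 4 and norm $O(d^{-1/2})$, and the absolute values of its diagonal entries sum to $O(1)$. Next,
\[
t_j-\bigl((\bar\mu+E)^{-1}\bigr)_{jj}=2\sum_{k\text{ odd}}\bar\mu^{-k-1}(E^k)_{jj}.
\]
Since $\|E\|/\bar\mu\le1/20$, the terms with $k>\log d$ contribute at most $d^{-2}$. For $k\le\log d$, the matrix $E^k-A_0^k$ has rank at most $2k$ and norm at most $(Cd)^k=n^{o(1)}$. A closed walk of odd length contains a cycle, so it uses at least as many edges as nodes. This gives $\EE\operatorname{tr}A_0^k\le(Ckd)^k=n^{o(1)}$ for odd $k$. The diagonal of $A_0^k$ is nonnegative, and (iv) follows.
\end{proof}

\subsection{Choosing the hubs}

Condition on an $A_0$ with the above properties. For $i\in H$, let $N_i\in\{0,1\}^{2m}$ indicate the neighbors of $i$ in $J_1\cup J_2$. These vectors are independent, with independent entries and common mean $p=\alpha A_0^*\phi_1/\sqrt m$. Define
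\[
T_i=\sum_jN_{ij}t_j,\qquad V_i=\sqrt m\,N_i^\top\psi,\qquad g=\frac{d^{-1/4}}{(\log d)^2},\qquad\nu=\frac{\bar\mu}{300k_0^2b}.
\]
Let $\mathcal L=\log\EE e^{\nu T_i}$, and let $\widetilde\PP$ be the law of $N_i$ tilted by $e^{\nu T_i-\mathcal L}$. Under $\widetilde\PP$ the entries remain independent, with means $p_je^{\nu t_j}\{1+O(d/n)\}$.

By Lemma~\ref{lem:A0}(iii), $\widetilde\EE T_i=\alpha\{x_n+O(1/d)\}$ for a deterministic $x_n$. This number lies between absolute constant multiples of $d/\bar\mu$. Choose $\alpha=(\bar\mu-g)/x_n$. Then $\alpha$ lies between absolute constant multiples of $k_0^2$, and exceeds 1 for large $k_0$.

The same lemma gives $\mathcal L=\mathcal L_n+o(1)$ for a deterministic $\mathcal L_n$. Put
\[
\mathcal R_n=\nu(\bar\mu-g)-\mathcal L_n,\qquad h=\lceil\exp(\mathcal R_n+\nu g/2)\rceil.
\]
Up to $o(1)$, $\mathcal R_n$ is the relative entropy of the tilted law, so it lies between $0$ and $\nu\bar\mu\le(\log n)/150$. Also $\nu g\asymp d^{1/4}/(\log d)^2$. Thus $h\le n^{1/100}$, as required.

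Chernoff's bound gives $\PP(T_i>\bar\mu-g/4)\le\exp\{-\mathcal R_n-3\nu g/4+o(1)\}$. Hence, w.h.p.,
\begin{equation}\label{eq:top}
\max_{i\in H}T_i\le\bar\mu-g/4.
\end{equation}

We now compute the tilted mean of $V_i$. The untilted mean is
\[
\sqrt m\,p^\top\psi=\alpha\phi_1^\top A_0^*\psi=\alpha\phi_1^\top(\mu-E)\psi=O(\sqrt d).
\]
By Lemma~\ref{lem:A0}(ii) and the Cauchy--Schwarz inequality, replacing $e^{\nu t_j}$ by $e^{\nu\bar t_k}$ on $J_k$ changes the tilted mean by $O(d^{2/3})$. Therefore
\[
\widetilde\EE V_i=e^{\nu\bar t_1}\sqrt m\,p^\top\psi-(e^{\nu\bar t_1}-e^{\nu\bar t_2})\frac{\alpha\sqrt{d\kappa}}2\,\phi_2^\top\psi+O(d^{2/3})\le-2c_2d^{3/4}
\]
for a constant $c_2>0$. The variance of $V_i$ is $O(d)$ under both laws.

Call a hub \emph{resonant} if
\[
|T_i-(\bar\mu-g)|\le g/4\qquad\text{and}\qquad V_i\le-c_2d^{3/4}.
\]
Under $\widetilde\PP$, the sum $T_i$ has mean $\bar\mu-g+o(g)$, variance $\asymp1$, and summands bounded by $Cd^{-1/2}$. By Berry--Esseen, the first condition has probability at least $cg-O(d^{-1/2})$. By Chebyshev, the second fails with probability $O(d^{-1/2})=o(g)$. Undoing the tilt, each hub is resonant with probability at least $cg\exp(-\mathcal R_n-\nu g/4)$. The number of resonant hubs is binomial with mean at least $cge^{\nu g/4}$, so it exceeds $e^{\nu g/5}$ w.h.p.

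\subsection{The retained eigenvector}

Let $N$ be the matrix with columns $N_i$, and put $w=N^\top\psi$, so that $w_i=V_i/\sqrt m$. W.h.p.\ the hubs have degrees $O(d)$, and no two are adjacent or share a neighbor. Thus $\|N\|^2\le Cd$. Also $\|w\|\le n^{-1/2+1/100}$ w.h.p., because $\EE V_i^2=O(d)$.

Let $G=\pm G(\pm\bar\mu)$, and let $G^\circ$ be $G$ with its diagonal removed. We have $\|\EE N_iN_i^\top\|\le Cd^2/n$ and $\|G\|_F^2\le Cn/d$. Hence $\EE(N_i^\top GN_{i'})^2\le Cd^3/n$ for $i\ne i'$. Expanding $N_i$ around its mean gives the same bound for $\EE(N_i^\top G^\circ N_i)^2$. By Lemma~\ref{lem:A0}(iv), w.h.p.\ $\sum_jN_{ij}G_{jj}=T_i+O(1/d)$ for all hubs, since $\EE\sum_{i,j}N_{ij}\varepsilon_j\le Chd/\sqrt n$. So the matrix $\mathsf S(z)=zI-N^\top G(z)N$ satisfies
\begin{equation}\label{eq:schur}
\pm\mathsf S(\pm\bar\mu)=\diag\{\bar\mu-T_i+O(1/d)\}+\mathcal E_\pm,\qquad\|\mathcal E_\pm\|\le n^{-2/5},
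\end{equation}
w.h.p. Its derivative has norm at most $1+\|N\|^2\|G(z)\|^2\le C$ near $\pm\bar\mu$.

Let $A_1$ be the restriction of $A^{(3)}$ to $J_1\cup J_2\cup H$. Splitting off the direction $\psi$, and viewing $w$ as a vector supported on $H$,
\[
A_1=\begin{pmatrix}\mu&w^\top\\w&A'\end{pmatrix}.
\]
The matrix $\mathsf S(z)$ is the Schur complement of $z-A'$ onto $H$. By \eqref{eq:top} and \eqref{eq:schur}, $\pm\mathsf S(\pm z_1)$ is positive definite for $z_1=\bar\mu-c_3g$, with $c_3>0$ a small constant.

Inertia is additive over a block and its Schur complement. So $A'$ has as many eigenvalues outside $(-z_1,z_1)$ as $A_0$ has on $\psi^\perp$, namely one. By interlacing, that eigenvalue is at least $\{1-o(1)\}d$. By Weyl's inequality, the eigenvalue of $A_1$ of second largest magnitude is simple and equals $\hat\mu=\mu+O(\|w\|)$. The component $J_3$ has one eigenvalue near $d$, and its others are at most $z_0/4$ in magnitude. The three eigenvalues retained from layer 3 are thus two of order $d$, and $\hat\mu$.

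The unit eigenvector for $\hat\mu$ is
\[
u=\{1+o(1)\}\{\psi+(\hat\mu-A')^{-1}w\}.
\]
The second term has norm at most $C\|w\|/g=o(1)$, and its restriction to $H$ is $\mathsf S(\hat\mu)^{-1}w$. The matrix $\mathsf S(\hat\mu)$ is within $Cn^{-1/30}$ of the diagonal matrix in \eqref{eq:schur}. Replacing it by that matrix changes $\mathsf S(\hat\mu)^{-1}w$ by $O(g^{-2}n^{-1/30}\|w\|)=o(n^{-1/2})$. For every resonant hub, we conclude that
\begin{equation}\label{eq:spike}
u_i\le-\frac{c\,d^{3/4}}{g\sqrt n}=-\frac{c\,d(\log d)^2}{\sqrt n}.
\end{equation}

\subsection{The clustering step}

Let $\Phi$ be the $n\times3$ matrix of normalized community indicators. The matrix errors below are in operator norm and hold w.h.p. In the target layer $\beta_i\asymp d/\log d$ for all $i$, so
\[
A^{(1)}+\beta=d\{\Phi\Phi^\top+o(1)\}.
\]
For $s=2,3$, the retained part $U^{(s)}\Sigma^{(s)}U^{(s)\top}$ equals $d\{\Phi\mathsf B_s\Phi^\top+o(1)\}$, where $\mathsf B_2=B^{(2)}$ and $\mathsf B_3=\diag(1,0,1)$. By the law of large numbers for the degrees, $d(D^{(s)}+\tau I)^{-1}\Phi=\Phi\mathsf R_s+o(1)$, where $\mathsf R_s$ is a constant positive diagonal matrix. It follows that
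\[
YY^\top=d^2\{\Phi\Gamma\Phi^\top+o(1)\},\qquad\Gamma=\mathsf R_2\mathsf B_2^2\mathsf R_2+\mathsf R_3\mathsf B_3^2\mathsf R_3.
\]
The matrix $\Gamma$ is positive definite, with $\Gamma_{12}=\Gamma_{13}=0$ and $\Gamma_{23}>0$.

Rotate $\Xi$, which does not affect $K$-means, so that $\Xi=\Phi+o(1)$. Then $\mathsf M:=\Xi^\top YY^\top\Xi=d^2\{\Gamma+o(1)\}$ and $\Xi=YY^\top\Xi\mathsf M^{-1}$. The normalized rows converge in mean square to the coordinate vectors $e_{\pi(i)}$. By Lemma~\ref{lem:km}, the centers converge to $e_1,e_2,e_3$, and all but $o(n)$ nodes are labeled correctly. This fixes the optimal permutation.

Write $Y=[Z,F]$, where $F=(A^{(1)}+\beta)x$ is the column produced by $x=\hat\mu(D^{(3)}+\tau I)^{-1}u$. Lemma~\ref{lem:block}(i) gives $\|Z_i\|\le Cd/\sqrt n$ for all $i$, so
\[
\Xi_i=F_i\,(F^\top\Xi)\,\mathsf M^{-1}+O(n^{-1/2}).
\]
Since $u=\psi+o(1)$,
\[
F^\top\Xi=\hat\mu\{u^\top\Phi\mathsf R_3+o(1)\}=f_n\{e_2^\top+o(1)\},\qquad0<f_n\asymp\sqrt d.
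\]
For a resonant hub, \eqref{eq:spike} gives $\beta_ix_i\le-cd^{3/2}\log d/\sqrt n$. Given layer 3, the remaining part $\sum_jA^{(1)}_{ij}x_j$ of $F_i$ has expected absolute value at most $(d/m)\|x\|_1\le C\sqrt{d/n}$. By Markov's inequality, w.h.p.\ it is at most $d/\sqrt n$ in absolute value for at least half of the resonant hubs. For these hubs,
\[
\sqrt n\,\Xi_i=-\omega_i\{e_2^\top\Gamma^{-1}+o(1)\}+O(1),\qquad\omega_i\ge c\log d.
\]
Their normalized rows therefore converge uniformly to the unit vector in the direction $(0,-\Gamma_{33},\Gamma_{23})$. This vector is strictly closer to $e_3$ than to $e_1$ or $e_2$. So these hubs, which belong to community 1, are assigned to community 3. Their number is at least $e^{\nu g/5}/2$, and $\nu g\asymp(\log n)^{1/4}/(\log\log n)^2$. \qed

\section{Proof of Theorem~\ref{thm:weights}}

Take two common communities $J_1,J_2$ whose sizes differ by at most one. In the auxiliary layer, let $B=I_2$ and $\theta_i=\sqrt{d/n}$. In the target layer, let $B_{11}=B_{22}=1$ and $B_{12}=1/2$. Let $\theta_i=\sqrt{d/n}$ on $J_1$, and let $\theta_i$ be constant on $J_2$, chosen to give expected degree $d_S$. A node of $J_2$ then expects $\{1-o(1)\}d_S$ neighbors in $J_1$ and $o(d_S)$ in $J_2$. The hypotheses of Theorem~\ref{thm:upper} hold, and in its proof $P=I$ and $\eta=b^{-1/2}$.

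Let $k=\lceil C_2d_\circ\rceil$, where $d_\circ=\sqrt b\log n/\sqrt{\log\log n}$ and $C_2$ is a large constant. Call $i\in J_2$ \emph{exposed} if it has exactly $k$ neighbors in $J_1$ and at most $d_S$ in $J_2$. For such a node, $\beta_i/d_i\le C/C_2^2$ and $d_S/k=o(1)$. By \eqref{eq:X},
\[
\sqrt n\,Z_i/\ell_i=W_1+O(\eta+C_2^{-2}).
\]
As in \eqref{eq:Xi}, its normalized row is within $C(\eta+C_2^{-2})\le1/2$ of $o_1$ when $C_2$ and $b$ are large. Lemma~\ref{lem:km} assigns it to community 1. The proof of Theorem~\ref{thm:upper} shows that this labeling has $o(n)$ errors, so it uses the optimal permutation. Every exposed node therefore counts toward $\Err$.

The numbers of neighbors in $J_1$ are independent binomial variables over $i\in J_2$. Each equals $k$ with probability at least
\[
\Bigl(\frac{d_S}{2k}\Bigr)^ke^{-2d_S}\ge\exp\{-k\log(\log n/d_S)-2d_S\}\ge n^{-2C_2\sqrt b\,a_n}.
\]
Take $C_1=3C_2$. Since $C_1\sqrt b\,a_n\le1/2$, the expected number of such nodes diverges, and w.h.p.\ there are at least $n^{1-2C_2\sqrt b\,a_n}/3$ of them. The edges inside $J_2$ are independent of these counts. By Markov's inequality, w.h.p.\ at least half of these nodes are exposed. As $n^{a_n}\to\infty$, we obtain $\Err\ge n^{-C_1\sqrt b\,a_n}$. \qed

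\end{document}
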